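\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vbl}{\mathsf{vbl}}
\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\is}{\mathsf{is}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\T}{\mathsf{T}}

\title{A Degeneracy Criterion for Sampling Solutions\\ of Pairwise and Atomic CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solutions of a constraint satisfaction problem (CSP) with violation probability $p$ and constraint degree $\Delta$ can be found efficiently when $p\Delta\lesssim1$, and sampled efficiently when $\sqrt p\,\Delta\lesssim1$. The second condition is optimal for the worst constraints, but it does not locate the threshold of a given kind of constraint. We replace $\sqrt p$ by the \emph{degeneracy} $\delta$, a density parameter between $p/2$ and $\sqrt p/2$. We give approximate sampling and counting algorithms, which take polynomial time when the width, the degree and the least probability of a value are fixed, in two settings.
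\begin{itemize}
\item \emph{Arbitrary pairwise constraints} with $\delta\le\Delta^{-1-\eta}$, for any $\eta>0$ and large $\Delta$. We also prove a matching hardness result. If the forbidden pairs over a domain of size $Q$ may form any subgraph of a copy of a fixed bipartite graph of degeneracy $d$, then the computational threshold is $\Delta=(Q/d)^{1+o(1)}$ as $Q/d\to\infty$, whatever that graph is, assuming $\mathsf{NP}\ne\mathsf{RP}$.
\item \emph{Atomic constraints} of width $k$, under any product distribution, with $4^k\delta\Delta\le1/200$. The same proof handles arbitrary constraints for which the local lemma condition, with slack $100\cdot4^k$, survives fixing half of the variables. For almost all sufficiently dense predicates of fixed width, sampling therefore reaches the local lemma condition $p\Delta\lesssim1$.
\end{itemize}
\end{abstract}

\section{Introduction}

Consider a CSP on independent variables. Suppose each constraint is violated with probability at most $p$ and shares variables with at most $\Delta$ constraints. The basic algorithmic questions now have tight answers in terms of these two numbers.

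\paragraph*{Finding a Solution.}
The Lov\'asz local lemma \cite{EL75} provides a solution when $ep\Delta\le1$, and the algorithm of Moser and Tardos \cite{MT10} finds one.

\paragraph*{Sampling a Solution.}
Sampling is tractable when $p\Delta^2$ is at most a small constant \cite{LWYZZ26}. It is intractable in general when $p\Delta^2$ is a large constant \cite{BGGGS19,GGW23}.

\medskip
The hard instances, however, use very particular constraints, and two kinds of constraints with the same $p$ can behave quite differently. We ask which property of a constraint decides where sampling becomes hard.

\subsection{Sampling Lov\'asz Local Lemma}

Work on sampling in the local lemma regime began with Moitra \cite{Moi19} and Guo, Jerrum and Liu \cite{GJL19}. He, Sun and Wu \cite{HSW21} gave a perfect sampler for \emph{atomic} constraints, which forbid a single assignment, when $p^{0.175}\Delta\lesssim1$ and the variables are uniform. Their analysis is worst for binary domains, improves for large domains, and deteriorates as the distributions become skewed. Such differences between kinds of constraints are our starting point.

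Wang and Yin \cite{WY24} reached $p\Delta^{2+o(1)}\lesssim1$ for atomic constraints over large domains. Liu, Wang, Yin, Zhang and Zhou \cite{LWYZZ26} then gave counting algorithms and a near-linear time perfect sampler for all CSPs with $4ep\Delta^2\le1$. Achlioptas \cite{Ach26} and Jain, Mizgerd and Pham \cite{JMP26} obtained asymmetric versions.

Already for constraints on two variables, the known general criteria leave a polynomial gap. View the forbidden pairs over $[Q]$ as a bipartite graph with $m$ edges, maximum degree $D$ and degeneracy $d$ (the largest minimum degree of a subgraph). Always $d\le\min\{D,\sqrt m\}$. Table~\ref{tab} compares the criteria. For example, take $\sqrt Q$ disjoint stars with $\sqrt Q$ leaves each. The earlier sampling criteria stop at $\Delta\approx\sqrt Q$, whereas the threshold turns out to be $Q^{1+o(1)}$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
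\hline
Method & Task & Degree\\
\hline
\cite{MT10} & search & $\Delta\lesssim Q^2/m$\\
path coupling \cite{BD97} & sampling & $\Delta\lesssim Q/D$\\
\cite{LWYZZ26,Ach26,JMP26} & sampling & $\Delta\lesssim Q/\sqrt m$\\
Theorem~\ref{thm:threshold} & sampling & $\Delta\le(Q/d)^{1-o(1)}$\\
Theorem~\ref{thm:threshold} & hardness of sampling & $\Delta\gtrsim Q/d$\\
\hline
\end{tabular}
\caption{Pairwise constraints over a uniform domain of size $Q$.}\label{tab}
\end{table}

\subsection{Our Results}

Let $\pi$ be a product distribution on $n$ variables, in which every value has probability at least $\pi_{\min}$. Each constraint $C$ has a scope $\vbl(C)$ of between $2$ and $k$ variables and a violation event $B_C$. The number $\Delta$ is an upper bound on how many constraints meet a given constraint, including itself. Let $\mu$ be $\pi$ conditioned on satisfying all constraints, and let $Z$ be the probability of that event.

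We call a class of CSPs \emph{tractable} if, for fixed $k$, $\Delta$ and $\pi_{\min}$, there are randomized algorithms running in time $(n/\varepsilon)^{O(1)}$ for two tasks: sampling from $\mu$ within total variation distance $\varepsilon$, and estimating $Z$ within a factor $1\pm\varepsilon$ with probability $3/4$.

\begin{definition}[Degeneracy]
The degeneracy $\delta$ of a CSP is the least number such that
\[
\pi(B_C\cap E\cap E')\le\delta\,\bigl(\pi(E)+\pi(E')\bigr)
\]
for every constraint $C$, every partition of $\vbl(C)$ into two nonempty parts, and all events $E$ and $E'$ determined by the first and the second part respectively.
\end{definition}

Taking $E,E'$ to be the sure event gives $p\le2\delta$. The left side is at most $\min\{p,\pi(E)\pi(E')\}\le\sqrt{p\,\pi(E)\pi(E')}$, so $\delta\le\sqrt p/2$. Thus $\delta\Delta\lesssim1$ lies between the search condition and the known sampling condition.

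\begin{theorem}[Pairwise Constraints]\label{thm:pair}
For every $\eta\in(0,1]$ there is $\Delta_0$ such that CSPs with $k=2$, $\Delta\ge\Delta_0$ and $\delta\le\Delta^{-1-\eta}$ are tractable.
\end{theorem}

The theorem assumes nothing else about the constraints. A value may forbid almost every value of a neighbor, and the solutions need not be connected under single-variable changes. Its exponent is optimal for each forbidden graph separately, in the following sense. For a bipartite graph $R$ with both sides $[Q]$, let $\mathsf{CSP}(R,\Delta)$ consist of the CSPs of degree at most $\Delta$, with uniform variables in $[Q]$, in which each constraint forbids a subgraph of a copy of $R$ obtained by permuting each side. When $R$ is a perfect matching, this is correspondence coloring.

\begin{theorem}[The Threshold]\label{thm:threshold}
There are an absolute constant $K_0$ and, for each $\eta\in(0,1)$, a constant $K_\eta$ such that the following holds for every $R$ of degeneracy $d\ge1$.
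\begin{itemize}
\item If $Q/d\ge K_\eta$ and $\Delta\le(Q/d)^{1-\eta}$, then $\mathsf{CSP}(R,\Delta)$ is tractable.
\item If $Q\ge K_0$ and $\Delta\ge K_0Q/d$, then neither approximate sampling nor approximate counting is possible in polynomial time for $\mathsf{CSP}(R,\Delta)$, unless $\mathsf{NP}=\mathsf{RP}$.
\end{itemize}
\end{theorem}

For wider constraints we prove the following.

\begin{theorem}[Wide Constraints]\label{thm:wide}
Each of the following classes is tractable.
\begin{itemize}
\item[(1)] Atomic CSPs with $4^k\delta\Delta\le1/200$.
\item[(2)] CSPs with $4^kq\Delta\le1/100$, where $q$ is the largest violation probability of a constraint after fixing at most $\lfloor k/2\rfloor$ of its variables.
\item[(3)] CSPs with uniform variables in $[Q]$ and $4^kp_0\Delta\le1/200$ whose constraints are relabeled copies of a random predicate. The predicate forbids each tuple of $[Q]^k$ independently with probability $p_0\ge6k\ln(Q+1)\,Q^{-\lceil k/2\rceil}$, and the claim holds with probability at least $1-(Q+1)^{-k}$, for all such CSPs at once.
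\end{itemize}
\end{theorem}

In Item (1), skewed distributions help. If each forbidden assignment contains one value of probability at most $a$, then $\delta\le a$, while $\sqrt p$ can be of order $\sqrt a$. Item (3) says that, at fixed width and sufficient density, the quadratic loss in sampling does not occur for a typical predicate, even on worst-case hypergraphs.

\paragraph*{Limitations.}
Unlike those of \cite{HSW21,LWYZZ26}, our samplers are approximate, and the exponent of their running time depends on the fixed parameters. The factor $4^k$ makes Theorem~\ref{thm:wide} a result for small width or small value probabilities, and it gives nothing new for uniform $k$-CNF. We conjecture that $\delta\le\Delta^{-1-\eta}$ suffices for arbitrary constraints of every fixed width and large $\Delta$. We do not prove this.

\subsection{Proof Overview}

We insert the variables one at a time. It is enough to show that the effect of one insertion on any test function is controlled by resampling small connected sets around the new variable. A Markov chain of Jain, Mizgerd and Pham \cite[Section 1.2.2]{JMP26} then performs the insertion.

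\paragraph*{Cascades.}
For pairwise constraints, degeneracy lets us orient the forbidden pairs so that the out-neighbors of each value have total probability $O(\delta\Delta)$. Its in-neighbors may have total probability $\Delta$. Fixing a value deletes its neighbors from the adjacent lists, and we follow the effect recursively, as in correlation decay and recursive coupling \cite{Wei06,GK12,GMP05}. This recursion does not contract step by step. It contracts over $O(1/\eta)$ steps, for three reasons.
\begin{itemize}
\item A value whose neighbors have total marginal probability much more than $\log\Delta$ almost never occurs. So each step branches by only a polylogarithmic factor. (Suppression of this kind is familiar from unbalanced bipartite graphs \cite{CP20}.)
\item A step along the orientation has weight $O(\Delta^{-\eta})$, which beats any constant number of such factors.
\item A long run of steps against the orientation is negligible, because in reverse order it is a run along the orientation.
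\end{itemize}

\paragraph*{Restarting.}
Deletions accumulate and can nearly empty a list, which invalidates the local lemma. We expose such a variable. A potential containing a small power of the partition function pays for this, and lets us restart the recursion after each rare step.

\paragraph*{Holes.}
For wide constraints, fixing values leaves an arbitrary CSP on the neighbors. Following \cite{LWYZZ26}, we remove its unlikely parts by inclusion--exclusion. The remaining parts can be very likely, and we move them to an independent copy of the variables, one variable at a time. The errors are paid for by the probability that this CSP holds after half of its variables are erased at random. The accounting resembles the coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ99}.

\paragraph*{Organization.}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:alg} gives the algorithm. Sections~\ref{sec:pair} and~\ref{sec:wide} analyze pairwise and wide constraints. Section~\ref{sec:app} derives Theorems~\ref{thm:threshold} and~\ref{thm:wide}.

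\section{Preliminaries}\label{sec:pre}

We identify a partial assignment with the event that it is extended, and regard values of different variables as distinct. The domain of $v$ is $\Omega_v$. We write $\nu(f)$ for the mean of $f$ under $\nu$, and $W+v$ for $W\cup\{v\}$.

\paragraph*{Removing Variables.}
For a set $W$ of variables, $\Sat_W$ is the event that all constraints disjoint from $W$ hold. Put $Z_W=\pi(\Sat_W)$ and $\mu_W=\pi(\cdot\mid\Sat_W)$. Let $\Av_Wf$ be the average of $f$ over the coordinates in $W$ under $\pi$. We use the local lemma in the following form.

\begin{fact}\label{fct:lll}
If $4kp\Delta\le1$, then $(1-2p\Delta)Z_{W+v}\le Z_W\le Z_{W+v}$ for all $W$ and $v$.
\end{fact}
\begin{proof}
Use downward induction on $W$. The difference $Z_{W+v}-Z_W$ is at most the sum of $pZ_{W\cup\vbl(C)}$ over the constraints $C$ that contain $v$ and avoid $W$. This is at most $p\Delta(1-2p\Delta)^{-(k-1)}Z_{W+v}\le2p\Delta Z_{W+v}$.
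\end{proof}

\paragraph*{Locality.}
Two variables are neighbors if they share a constraint. Fix a root variable $o$. A \emph{cluster} is either empty or a connected set containing $o$. Let $\partial W$ be the set of outside neighbors of a nonempty cluster $W$, and put $\partial\emptyset=\{o\}$. For a function $f$ with values in $[0,1]$ and constants $K\ge1$, $\gamma>0$, write $F_W=\mu_W(f)$ and
\[
\tau=\max_{W,\;v\in\partial W}e^{-\gamma|W|}\,|F_W-F_{W+v}|,\qquad
\kappa=\max_We^{-\gamma|W|}\min\bigl\{1,\;K^{|W|}\mu_W(|f-\Av_Wf|)\bigr\},
\]
where $W$ ranges over clusters.

\begin{definition}
A CSP is \emph{$(K,\gamma)$-local} if $\tau\le K\kappa$ for every root and every $f$.
\end{definition}

Increasing $K$ preserves this property.

\section{An \textsf{Insertion} Subroutine}\label{sec:alg}

The chain in this section and its spectral analysis are adapted from \cite{JMP26}. Given a size bound $\ell$ and a weight $b>0$, put $b_\emptyset=1$ and $b_W=b$ for the nonempty clusters of size at most $\ell$. One step $P$ from an assignment $x$ is as follows.
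\begin{itemize}
\item[(1)] Among the clusters $W$ with $|W|\le\ell$ and $x\in\Sat_W$, choose one with probability proportional to $b_W$. If there is none, stay at $x$.
\item[(2)] Resample the coordinates in $W$ from $\pi$.
\end{itemize}

\begin{proposition}\label{prop:alg}
Consider a class of CSPs that is closed under deleting constraints and satisfies $4kp\Delta\le1$. If its members are $(K,\gamma)$-local, with $K,\gamma$ depending only on $k,\Delta,\pi_{\min}$, then it is tractable.
\end{proposition}
\begin{proof}
There are at most $(ek\Delta)^\ell$ nonempty clusters of size at most $\ell$ \cite{BCKL13}. Given $\varepsilon'\in(0,1)$, take $\ell=\lceil\gamma^{-1}\ln(K/\varepsilon')\rceil$ and $b=\varepsilon'(2ek\Delta)^{-\ell}$. The chain is reversible with respect to $\nu=\sum_W\nu_W\mu_W$, where $\nu_W\propto b_WZ_W$. Fact~\ref{fct:lll} gives $Z_\emptyset\le Z_W\le2^{|W|}Z_\emptyset$. Hence $\nu$ is within $\varepsilon'$ of $\mu_\emptyset$ in total variation, and $\nu_W\ge b/2$.

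We have $\langle f,Pf\rangle_\nu=\sum_W\nu_W\,\mu_W((\Av_Wf)^2)\ge0$, so the spectrum of $P$ lies in $[0,1]$. Let $g$ take values in $[0,1]$ and put $f=P^Ng$. Then
\[
\sum_W\nu_W\,\mu_W\bigl((f-\Av_Wf)^2\bigr)=\langle f,(I-P)f\rangle_\nu\le\max_{0\le z\le1}(1-z)z^{2N}\le\frac1{2N}.
\]
Thus $\kappa\le\max\{e^{-\gamma\ell},K^\ell(bN)^{-1/2}\}\le\varepsilon'/K$ for some $N=\mathrm{poly}(1/\varepsilon')$. Locality gives $|\mu_{\{o\}}(f)-\mu_\emptyset(f)|\le\varepsilon'$. Since $\nu(f)=\nu(g)$, we get $|\mu_{\{o\}}(P^Ng)-\mu_\emptyset(g)|\le3\varepsilon'$. So $N$ steps turn a sample of $\mu_{\{o\}}$ into a sample within $3\varepsilon'$ of $\mu_\emptyset$.

Order the variables $v_1,\dots,v_n$ and start from $\pi$. For $i=1,\dots,n$, run this procedure with root $v_i$ on the constraints inside $\{v_1,\dots,v_i\}$, taking $\varepsilon'=\varepsilon/(3n)$. This is the sampler. Finally, $Z$ is the product of the $n$ corresponding ratios $Z_\emptyset/Z_{\{o\}}=\mu_{\{o\}}(\Sat_\emptyset)\ge1/2$, and each ratio is estimated from polynomially many samples.
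\end{proof}

\section{Pairwise Constraints}\label{sec:pair}

We prove Theorem~\ref{thm:pair} by establishing locality. Fix $o$ and $f$, and set
\[
\beta=2\Delta^{-\eta},\quad h=\lceil10/\eta\rceil+1,\quad\zeta=\frac1{2h+2},\quad\alpha=\frac1{\ln\Delta},\quad L=\Bigl\lceil\frac{8\ln\Delta}\zeta\Bigr\rceil,\quad\lambda=\frac{e^{2/\Delta}}{1-8\beta},
\]
together with $\gamma=1/\Delta$ and $K=4^\Delta/\pi_{\min}$. Note that $p\Delta\le2\delta\Delta\le\beta$ and $\beta\ge1/\Delta$. Throughout, $\Delta$ is large in terms of $\eta$, and $X\preceq Y$ means $X\le(\ln\Delta)^cY$ with $c$ depending only on $\eta$.

\subsection{Orientation and Lists}

Two values \emph{conflict} if some constraint forbids the pair.

\begin{fact}\label{fct:orient}
The forbidden pairs of each constraint can be oriented so that the out-neighbors of each value have total probability at most $2\delta$.
\end{fact}
\begin{proof}
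Let $A,A'$ be the remaining values on the two sides, with $\pi(A)\ge\pi(A')$. The forbidden pairs in $A\times A'$ have probability at most $2\delta\pi(A)$. So some $a\in A$ is forbidden with a subset of $A'$ of probability at most $2\delta$. Orient these pairs away from $a$, remove $a$, and repeat.
\end{proof}

Write $a\to b$ if some constraint orients the pair in this way. Over all constraints, the out-neighbors of a value have total probability at most $\beta$.

A \emph{list instance} $J$ consists of a cluster $W$ and lists $A_u\subseteq\Omega_u$ for $u\notin W$, with $A_u=\Omega_u$ unless $u\in\partial W$. Its event is $[J]=\Sat_W\cap\{x_u\in A_u\text{ for all }u\notin W\}$, which does not depend on the coordinates in $W$. For an assignment $\sigma$ to a subset of $W$, put
\[
Z(J)=\pi([J]),\qquad F(J;\sigma)=\pi(f\mid[J]\cap\sigma),\qquad F(J)=\pi(f\mid[J]).
\]
Terms with $Z(J)=0$ are omitted from all sums. The \emph{loss} of $u$ is $1-\pi(A_u)$, and $\loss(J)$ is the sum of the losses. We call $J$ \emph{$t$-mild} if every loss is at most $t$. For $v\in\partial W$ and $a\in A_v$ there are three operations:
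\begin{itemize}
\item $J-v$ adds $v$ to the cluster;
\item $J^a$ adds $v$ to the cluster and deletes all values that conflict with $a$ from the other lists;
\item $J\setminus a$ deletes $a$ from $A_v$.
\end{itemize}

Let $J$ be $\frac12$-mild. Conditioning on the lists multiplies violation probabilities by at most $4$, so Fact~\ref{fct:lll} gives
\begin{equation}\label{eq:ratio}
(1-8\beta)\,\pi(A_v)\,Z(J-v)\le Z(J)\le\pi(A_v)\,Z(J-v).
\end{equation}
Removing all of $\partial W$ shows that $Z(J)\ge4^{-\Delta|W|}Z_W$ for nonempty $W$, and so $\mu_W([J]\cap\sigma)\ge K^{-|W|}$. The mean of $\Av_Wf$ on $[J]\cap\sigma$ is $F(J)$. Therefore
\begin{equation}\label{eq:move}
|F(J;\sigma)-F(J)|\le\kappa e^{\gamma|W|}.
\end{equation}

Define the potential
\[
\Psi(J)=\exp\Bigl(\gamma|W|+\frac{\loss(J)}{\Delta^2}\Bigr)\Bigl(\frac{Z_W}{Z(J)}\Bigr)^{\alpha}\ \ge\ e^{\gamma|W|}.
\]
It increases when lists shrink, and $\Psi(J-v)\le\lambda\Psi(J)$ for $\frac12$-mild $J$. Put
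\[
\Lambda=\max_{J\ \zeta\text{-mild}}\frac{|F(J)-F_W|}{\Psi(J)},\qquad M=\max\{\Lambda,\tau,\kappa/\beta\}.
\]
All these maxima are over finite sets. We will prove $\tau,\Lambda\preceq\beta M$.

\subsection{Exposure and Restart}

To \emph{expose $J$ at level $t$}, take the first variable $u$ whose loss exceeds $t$, branch into the instances $J^a$ for $a\in A_u$, and repeat until the instance is $t$-mild. A leaf is described by the assignment $\sigma$ made on its branch, and we denote its instance by $J_\sigma$. The events $\sigma\cap[J_\sigma]$ partition $[J]$. Each branching adds at most $\Delta$ to the total loss.

\begin{lemma}[Restart]\label{lem:restart}
Let $J$ be $\frac12$-mild with cluster $W$. Let $J'$ be a list instance obtained by shrinking at most $2\Delta$ of its lists arbitrarily. For any assignment $\sigma_0$ to a subset of $W$,
\[
Z(J')\,|F(J';\sigma_0)-F_W|\preceq M\,Z(J)\Psi(J).
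\]
In particular, $|F(J;\sigma_0)-F_W|\preceq M\Psi(J)$.
\end{lemma}
\begin{proof}
Expose $J'$ at level $\zeta$. Consider a leaf $\sigma$ that assigns a set $S$ of $s$ variables. By \eqref{eq:move} and the definitions of $\Lambda$ and $\tau$,
\[
|F(J_\sigma;\sigma_0\sigma)-F_W|\le(s+2)M\Psi(J_\sigma).
\]
Let $A_u$ denote the lists of $J$. We have $Z(J_\sigma)\le Z(J-S)$ and $\loss(J_\sigma)\le\loss(J)+(s+2)\Delta$. Applying \eqref{eq:ratio} to $J$ and to the full lists gives
\[
Z(J_\sigma)\Psi(J_\sigma)\le e^{2/\Delta}Z(J)\Psi(J)\prod_{u\in S}\lambda\,\pi(A_u)^{\alpha-1}.
\]
When we branch at $u$, its current list $A'_u\subseteq A_u$ has probability below $1-\zeta$. Hence
\[
\sum_{a\in A'_u}\pi(a)\,\lambda\,\pi(A_u)^{\alpha-1}\le\lambda\,\pi(A'_u)^\alpha\le\lambda e^{-\alpha\zeta}\le e^{-\alpha\zeta/2}.
\]
Summing from the leaves up yields $\sum_\sigma\pi(\sigma)Z(J_\sigma)\Psi(J_\sigma)e^{\alpha\zeta s/2}\le e^{2/\Delta}Z(J)\Psi(J)$. The lemma follows because $s+2\preceq e^{\alpha\zeta s/2}$.
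\end{proof}

\begin{lemma}[Removing a Variable]\label{lem:remove}
If $J$ is $\frac12$-mild and $v\in\partial W$, then $|F(J)-F(J-v)|\preceq\beta M\Psi(J)$. In particular, $\tau\preceq\beta M$.
\end{lemma}
\begin{proof}
Let $G=[J-v]\cap\{x_v\in A_v\}$ and $\bar f=f-F(J-v)$. By \eqref{eq:ratio}, \eqref{eq:move} and $\kappa\le\beta M$,
\[
|\pi(\bar f\one_G)|\preceq\beta MZ(J)\Psi(J).
\]
Partition $G\setminus[J]$ according to the value $a$ of $v$, the first neighbor $u\notin W$ whose value conflicts with $a$, and the value $b$ of $u$. Each cell has the form $\{x_v=a,\,x_u=b\}\cap[J']$, where $J'$ shrinks at most $2\Delta$ lists of $J-v-u$. Write
\[
F(J';ab)-F(J-v)=\bigl(F(J';ab)-F_{W+v+u}\bigr)+\bigl(F_{W+v+u}-F_{W+v}\bigr)+\bigl(F_{W+v}-F(J-v)\bigr).
\]
Lemma~\ref{lem:restart} controls the first and last terms, and $\tau$ controls the middle one. So the integral of $\bar f$ over the cell has absolute value $\preceq\pi(a)\pi(b)MZ(J)\Psi(J)$. The products $\pi(a)\pi(b)$ sum to at most $p\Delta\le\beta$. Subtracting the cells from $G$ and dividing by $Z(J)$ proves the first claim. Taking full lists gives the second.
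\end{proof}

\subsection{Bounding the Cascades}

For $v\in\partial W$ and $a\in A_v$, define the marginal of $a$ and its weighted effect by
\[
w(J,a)=\frac{\pi(a)Z(J^a)}{Z(J)},\qquad D(J,a)=w(J,a)\,|F(J^a;a)-F(J-v)|.
\]
We have $F(J)-F(J\setminus a)=w(J,a)\,\bigl(F(J^a;a)-F(J\setminus a)\bigr)$. If $J\setminus a$ is $\frac12$-mild, then $Z(J\setminus a)\ge Z(J)/4$ by \eqref{eq:ratio}. Applying Lemma~\ref{lem:remove} to $J\setminus a$ gives
\begin{equation}\label{eq:delete}
|F(J)-F(J\setminus a)|\preceq D(J,a)+\beta\,w(J,a)\,M\Psi(J).
\end{equation}

Write $a\rightsquigarrow b$ if either $b\to a$, or the values of $b$'s variable that conflict with $a$ have total probability at least $\zeta/L$. Define an operator on functions of values, and a sequence of functions, by
\[
(\T g)(a)=\sum_{b:\,a\rightsquigarrow b}2\pi(b)g(b),\qquad\rho_0=1,\qquad\rho_j=\sum_{r\ge1}\T^r\rho_{j-1}.
\]

\begin{lemma}\label{lem:chains}
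The functions $\rho_j$ are finite, and $\rho_h\le\Delta^{-3}$ everywhere.
\end{lemma}
\begin{proof}
Suppose $m_{uu'}$ constraints join $u$ and $u'$, and let $b\in\Omega_{u'}$. By Fact~\ref{fct:orient} and Markov's inequality,
\[
\sum_{a\in\Omega_u:\,a\rightsquigarrow b}2\pi(a)\le2m_{uu'}\Bigl(2\delta+\frac{pL}\zeta\Bigr)\le\frac{8\delta L}\zeta\,m_{uu'}.
\]
Now $(\T^\ell1)(a_0)$ is the sum of $\prod_{i=1}^\ell2\pi(a_i)$ over chains $a_0\rightsquigarrow a_1\rightsquigarrow\dots\rightsquigarrow a_\ell$. Fix the variables $u_1,\dots,u_\ell$ of the chain, and sum over $a_1$, then $a_2$, and so on. The result is at most $2\prod_{i<\ell}(8\delta Lm_{u_iu_{i+1}}/\zeta)$. Next sum over $u_\ell,\dots,u_2$, and over the at most $\Delta$ choices of $u_1$. Since $8\delta\Delta L/\zeta\le\frac14\Delta^{-\eta/2}$, we obtain
\[
\T^\ell1\le2\Delta\bigl(\tfrac14\Delta^{-\eta/2}\bigr)^{\ell-1}.
\]
For $j\ge1$ we have $\rho_j=\sum_{\ell\ge j}\binom{\ell-1}{j-1}\T^\ell1$, which converges. As $\eta(h-1)/2\ge5$, we get $\rho_h\le2\Delta^{-4}\le\Delta^{-3}$.
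\end{proof}

\begin{lemma}[Cascade]\label{lem:cascade}
Let $0\le j\le h$ and let $J$ be $(h+1-j)\zeta$-mild. For $v\in\partial W$ and $a\in A_v$,
\[
D(J,a)\preceq M\Psi(J)\,\bigl(\beta\,w(J,a)+\pi(a)\Delta^{-3}+\pi(a)\rho_j(a)\bigr).
\]
\end{lemma}
\begin{proof}
We use induction on $j$. The hidden exponent grows with $j$, which is harmless because $j\le h$.

For $j=0$, compare both $F(J^a;a)$ and $F(J-v)$ with $F_{W+v}$ by Lemma~\ref{lem:restart}. This shows that, for every $\frac12$-mild $J$,
\begin{equation}\label{eq:crude}
D(J,a)\preceq\pi(a)M\Psi(J).
\end{equation}

Let $j\ge1$ and $t=(h+1-j)\zeta$. Expose $J^a$ at level $t+\zeta\le\frac12$. For a leaf $\sigma$ that assigns a set $S$ of $s$ variables and has instance $J_\sigma$, put
\[
J^\circ_\sigma=J-v-S,\qquad y_\sigma=\frac{Z(J_\sigma)}{Z(J^\circ_\sigma)},\qquad\bar\pi(\sigma)=\prod_{u\in S}\frac{\pi(\sigma_u)}{\pi(A_u)},\qquad w_\sigma=\frac{\pi(a)\pi(\sigma)Z(J_\sigma)}{Z(J)},
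\]
where $A_u$ are the lists of $J$. The $w_\sigma$ sum to $w(J,a)$, and
\[
D(J,a)\le\sum_\sigma w_\sigma\,|F(J_\sigma;a\sigma)-F(J-v)|.
\]
From \eqref{eq:ratio} we have
\begin{equation}\label{eq:leaf}
w_\sigma\le4\pi(a)\bar\pi(\sigma)\lambda^sy_\sigma,\qquad\Psi(J_\sigma)\le\lambda^{s+1}y_\sigma^{-\alpha}\Psi(J).
\end{equation}
A variable is exposed only after its loss has grown by more than $\zeta$ compared with $J$. Hence $\sum_\sigma\bar\pi(\sigma)e^{\zeta s}\le1$.

\paragraph*{Leaves with $s>L$ or $y_\sigma<\Delta^{-8}$.}
Pass through the full-list instances on $W+v$ and on $(W+v)\cup S$. Lemma~\ref{lem:restart} and the definition of $\tau$ give
\[
|F(J_\sigma;a\sigma)-F(J-v)|\preceq(s+1)\lambda^sy_\sigma^{-\alpha}M\Psi(J).
\]
For these leaves, $(s+1)\lambda^{2s}y_\sigma^{1-\alpha}\preceq e^{\zeta s/2}y_\sigma^{1/2}\le\Delta^{-4}e^{\zeta s}$. By \eqref{eq:leaf}, their total contribution is $\preceq\pi(a)\Delta^{-3}M\Psi(J)$.

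\paragraph*{The remaining leaves.}
Go from $J-v$ to $J^\circ_\sigma$ by removing the variables of $S$ in their order of exposure. Then go to $J_\sigma$ by deleting values $b_1,b_2,\dots$ one at a time. Every instance on the way is $(t+\zeta)$-mild and has potential $O(\Psi(J))$, since $s\le L$ and $y_\sigma^{-\alpha}\le e^8$. The removals change $F$ by $\preceq\beta M\Psi(J)$, by Lemma~\ref{lem:remove}. The same bound holds for the passage from $F(J_\sigma)$ to $F(J_\sigma;a\sigma)$, by \eqref{eq:move}.

Let $w_i$ be the marginal of $b_i$ just before its deletion. Then $\prod_i(1-w_i)=y_\sigma$, so $\sum_iw_i\le8\ln\Delta$. Each $b_i$ conflicts with one of the at most $L+1$ values in $a\sigma$, so $\sum_i\pi(b_i)\le(L+1)\Delta$. Apply \eqref{eq:delete} to each deletion, distinguishing two cases.
\begin{itemize}
\item Some $a'$ in $a\sigma$ has $a'\to b_i$. Such values $b_i$ have total probability at most $(L+1)\beta$, and we use \eqref{eq:crude}.
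\item Otherwise some $a'$ in $a\sigma$ has $b_i\to a'$, so $a'\rightsquigarrow b_i$. We use the induction hypothesis.
\end{itemize}
Since $\Delta\cdot\Delta^{-3}\le\beta$, the total is
\begin{equation}\label{eq:fine}
|F(J_\sigma;a\sigma)-F(J-v)|\preceq M\Psi(J)\Bigl(\beta+\sum_{a'\in a\sigma}(\T\rho_{j-1})(a')\Bigr).
\end{equation}

Consider a value $a'$ of $\sigma$. When its variable was exposed, at most $L$ earlier values of $a\sigma$ had deleted more than $\zeta$ from its list. One of them, say $a''$, therefore satisfies $a''\rightsquigarrow a'$. Repeating this, we find a chain $a\rightsquigarrow a_1\rightsquigarrow\dots\rightsquigarrow a_r=a'$ on distinct variables of $\sigma$. The leaves are disjoint events under $\pi$ conditioned on the lists of $J$. So the leaves containing a given chain have total $\bar\pi$-weight at most $\prod_{i=1}^r2\pi(a_i)$. Summing over the remaining leaves,
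\[
\sum_\sigma\bar\pi(\sigma)\sum_{a'\in a\sigma}(\T\rho_{j-1})(a')\le\sum_{r\ge0}(\T^r\T\rho_{j-1})(a)=\rho_j(a).
\]
Multiply \eqref{eq:fine} by $w_\sigma$ and sum. Use $\sum_\sigma w_\sigma\le w(J,a)$ for the first term and $w_\sigma\preceq\pi(a)\bar\pi(\sigma)$ for the second. This completes the induction.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Let $J$ be $\zeta$-mild. Start from the full-list instance $J_0$ on the same cluster, and reach $J$ through deletions $J_i=J_{i-1}\setminus a_i$. With $w_i=w(J_{i-1},a_i)$,
\[
\frac{\Psi(J_i)}{\Psi(J_{i-1})}=e^{\pi(a_i)/\Delta^2}(1-w_i)^{-\alpha}\ge1+\alpha w_i+\frac{\pi(a_i)}{\Delta^2}.
\]
By \eqref{eq:delete} and Lemmas~\ref{lem:chains} and~\ref{lem:cascade} with $j=h$,
\[
|F(J_{i-1})-F(J_i)|\preceq M\Psi(J_{i-1})\bigl(\beta w_i+\pi(a_i)\Delta^{-3}\bigr)\preceq\beta M\bigl(\Psi(J_i)-\Psi(J_{i-1})\bigr).
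\]
The sum telescopes, so $\Lambda\preceq\beta M$. Lemma~\ref{lem:remove} gives the same bound for $\tau$. For large $\Delta$ both are at most $M/2$, which forces $M=\kappa/\beta$. Hence $\tau\le\Delta\kappa\le K\kappa$. The hypotheses survive the deletion of constraints, so Proposition~\ref{prop:alg} applies.
\end{proof}

\section{Wide Constraints}\label{sec:wide}

Theorem~\ref{thm:wide} will follow from a single criterion.

\begin{theorem}\label{thm:light}
Let $4^kq\Delta\le1/100$. Suppose there is a family of \emph{light} partial assignments, closed under restriction and containing the empty assignment, such that for every constraint $C$:
\begin{itemize}
\item[(H1)] $\pi(B_C\mid\phi)\le q$ for every light $\phi$;
\item[(H2)] for every assignment $\omega$ to a subset of $\vbl(C)$, the assignments to the rest of $\vbl(C)$ that complete $\omega$ to a violation and are not light have total probability at most $q$.
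\end{itemize}
The class of such CSPs is tractable.
\end{theorem}

Put $\gamma=1/(4k)$ and $K=4\cdot2^{k\Delta}\pi_{\min}^{-2k}$. By (H1) we have $p\le q$, so Fact~\ref{fct:lll} gives $Z_{W+v}\le e^\gamma Z_W$. Fix $o$, $f$, a cluster $W_0$ and $v_0\in\partial W_0$. Write $\bar f=f-F_{W_0}$.

\subsection{The Expansion}

A \emph{state} $t=(W,\Lc,\Pc)$ has three parts:
\begin{itemize}
\item a nonempty cluster $W\supseteq W_0$;
\item a list $\Lc$ of light partial assignments on $\partial W$, each of size at most $k$, called \emph{patterns};
\item a list $\Pc$ of \emph{pending} pairs $(C,\omega)$, where $C$ meets $W$ and $\omega$ assigns $\vbl(C)\cap W$.
\end{itemize}
Its event $[t]$ consists of the $x\in\Sat_W$ that extend no pattern and, for each pending pair, satisfy $C$ when $\omega$ is used on $W$. Put $I(t)=\pi(\bar f\one_{[t]})$ and $r(t)=|W\setminus W_0|$.

To \emph{restrict} $\Lc$ by $\sigma$, discard the patterns inconsistent with $\sigma$ and remove the variables of $\sigma$ from the others. To \emph{pin} $\sigma$, add its variables to $W$, restrict $\Lc$, extend the pending pairs by $\sigma$, and make pending every constraint that newly meets $W$. The new state $t'$ satisfies $[t]\cap\sigma=[t']\cap\sigma$. If $\sigma$ has at most $2k$ variables and $W'$ is the new cluster, then
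\begin{equation}\label{eq:pinerr}
\bigl|\pi(\bar f\one_{[t']}\mid\sigma)-I(t')\bigr|\le\min\bigl\{\pi([t']),\ \pi_{\min}^{-2k}Z_{W'}\,\mu_{W'}(|f-\Av_{W'}f|)\bigr\},
\end{equation}
because $[t']$ does not depend on the coordinates in $W'$.

We build a tree of states with signed coefficients on its edges. A state containing the empty pattern has an empty event and is discarded.

\paragraph*{The Root.}
The quantity $Z_{W_0+v_0}(F_{W_0+v_0}-F_{W_0})$ is the integral of $\bar f$ over $\Sat_{W_0+v_0}\setminus\Sat_{W_0}$. Partition this event by the first violated constraint containing $v_0$ and avoiding $W_0$, and by the assignment $\sigma$ of its scope. Pin $\sigma$, making the earlier such constraints pending too. This gives a child with coefficient $\pi(\sigma)$. The coefficients sum to at most $q\Delta$.

\paragraph*{Release.}
If $\Pc\ne\emptyset$, remove its first pair $(C,\omega)$ and add the light violating completions of $\omega$ to $\Lc$. This gives a child $t_0$ with coefficient $1$. For each violating completion $\sigma$ that is not light, pin $\sigma$ in $t_0$ to get a child with coefficient $-\pi(\sigma)$. The event $[t]$ is $[t_0]$ with the disjoint events $[t_0]\cap\sigma$ removed.

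\paragraph*{Detach.}
If $\Pc=\emptyset$ and $\Lc\ne\emptyset$, choose a variable $v$ that occurs in $\Lc$. Let $X\sim\pi$, and let $X'$ be $X$ with $v$ resampled. Let $g$ indicate that no pattern is extended, and let $S$ indicate $\Sat_W$. Since $X$ and $X'$ are exchangeable,
\begin{align}
I(t)={}&\E\bigl[\bar f(X)g(X')S(X)\bigr]+\E\bigl[\bar f(X)\,(g(X)-g(X'))\,S(X)(1-S(X'))\bigr]\notag\\
&+\E\bigl[(f(X)-f(X'))\,g(X)S(X)S(X')\bigr].\label{eq:detach}
\end{align}
The first term gives a \emph{main} child for each $z\in\Omega_v$. Its coefficient is $\pi(z)$, its cluster is still $W$, and its patterns are $\Lc$ restricted by $x_v=z$. The last term is an error, of absolute value at most
\begin{equation}\label{eq:deterr}
\min\bigl\{\pi([t]),\ 2Z_{W+v}\,\mu_{W+v}(|f-\Av_{W+v}f|)\bigr\}.
\end{equation}

The middle term gives the \emph{side} children. Where it is nonzero, exactly one of $X,X'$ extends a pattern. Partition according to:
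\begin{itemize}
\item which of the two it is (this fixes the sign), and the first pattern $\phi$ that it extends, which must contain $v$;
\item the value $z'$ of $v$ in the other assignment;
\item the first constraint $C$ containing $v$ and avoiding $W$ that $X'$ violates;
\item the assignment $\sigma$ of $U=\vbl(C)\setminus\vbl(\phi)$.
\end{itemize}
Pin the values of $X$ on $\vbl(\phi)\cup U$. The patterns of the child are $\Lc$ restricted by the assignment with $z'$, together with the patterns before $\phi$ restricted by $\phi\sigma$. The constraints before $C$ are also made pending, with the value $X'_v$. The coefficient is $\pm\pi(\phi)\pi(z')\pi(\sigma)$.

\medskip
The leaves are the states with $\Lc=\Pc=\emptyset$. At every other state, $I(t)$ is the combination of its children's values with these coefficients, up to the errors \eqref{eq:pinerr} and \eqref{eq:deterr}. The same identities hold for $\pi([t])$, with no errors.

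Each pinning adds between $1$ and $2k$ variables to $W$ and creates at most $3k\Delta$ pending pairs. Each release adds at most $k$ variables to the support of $\Lc$, and each detachment removes at least one. Hence a state $t$ has depth at most $6k^2\Delta\,r(t)$, and the tree is finite.

\subsection{The Potential}

Draw $\xi\sim\pi$, and independently make each variable a \emph{hole} with probability $1/2$. A pattern is \emph{active} if $\xi$ extends it and it contains no hole. Let $\psi(\Lc)$ be the probability that no pattern is active. For $0\le\theta\le1/k$, define
\[
\Psi_\theta(t)=e^{\theta r(t)}\,(1+21\cdot2^kq)^{|\Pc|}\,\psi(\Lc).
\]
A pinning multiplies the first two factors by at most $e^2\cdot e\le21$, since $3k\Delta\cdot21\cdot2^kq\le1$.

\begin{lemma}\label{lem:super}
At every state $t$ that is not a leaf, the potentials of the children, weighted by the absolute values of their coefficients, sum to at most $\Psi_\theta(t)$.
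\end{lemma}
\begin{proof}
Consider a release. Adding patterns does not increase $\psi$. Restricting by at most $k$ variables multiplies $\psi$ by at most $2^k$, because they are all holes with probability at least $2^{-k}$. By (H2), the sum is at most
\[
\frac{\Psi_\theta(t)}{1+21\cdot2^kq}\,\bigl(1+q\cdot2^k\cdot21\bigr)=\Psi_\theta(t).
\]

Consider a detachment at $v$. Let $\psi_1$ and $\psi_0$ be the probabilities that no pattern is active, given that $v$ is and is not a hole. Then $\psi(\Lc)=\psi_0+\frac12(\psi_1-\psi_0)$. The main children contribute exactly $e^{\theta r(t)}\psi_0$.

Now condition on $v$ not being a hole. Let $G_\phi$ be the event that $\phi$ is the first active pattern and every active pattern contains $v$. These events are disjoint, and their probabilities sum to $\psi_1-\psi_0$.

Fix a sign, $\phi$ and $C$. Take the patterns that avoid $U$ and either omit $v$ or precede $\phi$, and restrict them by $\phi$. Call the resulting list $\Lc^*$. Every side child with this sign, $\phi$ and $C$ contains $\Lc^*$, so its value of $\psi$ is at most $\psi(\Lc^*)$. Moreover, $G_\phi$ occurs whenever $\phi$ is active, all of $U$ consists of holes, and no pattern of $\Lc^*$ is active. These three events are independent, so
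\[
\Pr[G_\phi]\ge4^{-k}\pi(\phi)\,\psi(\Lc^*).
\]
The pairs $(z',\sigma)$ for which $X'$ violates $C$ have total probability at most $q$. This is (H1), applied to $\phi$ or to $\phi$ without $v$, according to the sign. Summing over two signs, at most $\Delta$ constraints and all $\phi$, the side children contribute at most
\[
e^{\theta r(t)}\cdot21\cdot2\Delta q\,4^k(\psi_1-\psi_0)\le e^{\theta r(t)}\cdot\tfrac12(\psi_1-\psi_0).\qedhere
\]
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
Let $a_t$ be the product of the absolute coefficients on the path to $t$. By Lemma~\ref{lem:super}, every antichain in the tree satisfies
\begin{equation}\label{eq:anti}
\sum_ta_t\Psi_{4\gamma}(t)\le21q\Delta.
\end{equation}
At a leaf, $\pi([t])=Z_W\le Z_{W_0}\Psi_\gamma(t)$. The exact identities for $\pi([t])$ and Lemma~\ref{lem:super} extend the bound $\pi([t])\le Z_{W_0}\Psi_\gamma(t)$ to all states.

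Making every variable of $\partial W$ a hole shows that $\psi(\Lc)\ge2^{-k\Delta|W|}$. By the choice of $K$, each of the errors \eqref{eq:pinerr} and \eqref{eq:deterr} at a state $t$ is therefore at most
\[
Z_{W_0}\Psi_\gamma(t)\,\kappa e^{\gamma(|W|+1)}\le2\kappa e^{\gamma|W_0|}Z_{W_0}\Psi_{2\gamma}(t).
\]
At depth $i$ we have $\Psi_{2\gamma}(t)\le e^{-i/(12k^3\Delta)}\Psi_{4\gamma}(t)$. Applying \eqref{eq:anti} at each depth bounds the total error by $O(k^3\Delta)\,\kappa e^{\gamma|W_0|}Z_{W_0}$.

At a leaf with $r=r(t)$, we reach $W$ from $W_0$ by adding $r$ boundary variables. Using $r\le ke^{2\gamma r}$,
\[
|I(t)|=Z_W|F_W-F_{W_0}|\le Z_{W_0}e^{\gamma r}\cdot r\tau e^{\gamma(|W_0|+r)}\le k\tau e^{\gamma|W_0|}Z_{W_0}\Psi_{4\gamma}(t).
\]
Sum over the leaves by \eqref{eq:anti}, add the errors, and divide by $Z_{W_0+v_0}\ge Z_{W_0}$. Maximizing over $W_0$ and $v_0$ gives
\[
\tau\le21kq\Delta\,\tau+O(k^3\Delta)\kappa.
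\]
As $21kq\Delta\le1/2$, the CSP is local after increasing $K$. Proposition~\ref{prop:alg} applies.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The Threshold for Pairwise Constraints}

A subgraph of $R$ with sides $A,A'$ has at most $d(|A|+|A'|)$ edges. So every instance of $\mathsf{CSP}(R,\Delta)$ has $\delta\le d/Q$. The first part of Theorem~\ref{thm:threshold} follows from Theorem~\ref{thm:pair}, applied with the degree bound $\lfloor(Q/d)^{1-\eta}\rfloor$.

For hardness we use a blow-up reduction in the style of \cite{DFJ02}. There is a constant $\xi_0>0$ such that approximating the independence number $\is(G)$ of an $n$-vertex graph of maximum degree $3$ within $\xi_0n$ is NP-hard \cite{AK00}.

\begin{proof}[Proof of the Second Part of Theorem~\ref{thm:threshold}]
Choose $\xi\in(0,1/2]$ so that $\xi'+5\xi\le\xi_0$, where $\xi'=\xi\ln(e/\xi)$. Put $K_0=24/\xi^3$.

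\paragraph*{A dense subgraph.}
The graph $R$ has a subgraph of minimum degree $d$. Pad its sides to a common size $t_0$, the size of the larger side. It has at least $dt_0$ edges. If $t_0>\xi Q$, pass to random subsets of size $\lfloor\xi Q\rfloor\ge\xi Q/2$ on both sides. In either case we find a subgraph $R'$ with sides of size $t\le\xi Q$ and at least $\xi dt/2$ edges. In particular, $t\ge\xi d/2$.

\paragraph*{The instance.}
Replace each vertex of $G$ by a cloud of $N=\lceil2Q/(\xi^3d)\rceil$ variables. For each edge of $G$, put a constraint on every pair of variables from its two clouds. The constraint forbids a copy of $R'$, with both sides mapped to $[t]$ by fresh uniformly random bijections. The degree is at most $6N\le K_0Q/d$.

Put $m=Nt/Q\ge1/\xi$. A variable is \emph{occupied} if its value is in $[t]$. A cloud is \emph{busy} if it has at least $\xi m$ occupied variables.

\paragraph*{The partition function.}
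An assignment is a solution if no cloud outside a fixed maximum independent set has an occupied variable. Hence
\[
Z\ge(1-t/Q)^{N(n-\is(G))}\ge\exp\bigl(-m(n-\is(G))-\xi mn\bigr).
\]

For an upper bound, fix a set $U$ of clouds, let $e(U)$ count the edges of $G$ inside $U$, and put $\mathrm{val}(U)=|U|-e(U)\le\is(G)$. Let $Z^U$ be the $\pi$-probability of the solutions whose busy set is $U$. By the Chernoff bound, a cloud fails to be busy with probability at most $e^{-m+\xi'm}$. A fixed pair in $[t]^2$ is forbidden by a given constraint with probability at least $\xi d/(2t)$. So a fixed assignment satisfies the constraints between two adjacent busy clouds with probability at most $\exp(-\xi^3m^2d/(2t))\le e^{-m}$. Therefore
\[
\E\bigl[Z^U\bigr]\le\exp\bigl(-m(n-\mathrm{val}(U))+\xi'mn\bigr).
\]
By Markov's inequality, with probability at least $1-2^{-n}$ no $Z^U$ exceeds $4^n$ times this bound. Assume this holds. Since $8^n\le e^{3\xi mn}$,
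\[
\Bigl|n+\frac{\ln Z}m-\is(G)\Bigr|\le(\xi'+3\xi)n.
\]
Also, a sample from $\mu$ has a busy set with $\mathrm{val}(U)<\is(G)-\xi_0n$ with probability at most
\[
\exp\bigl((-\xi_0+\xi'+4\xi)mn\bigr)\le e^{-n}.
\]
Thus either an approximate counter or an approximate sampler approximates $\is(G)$ within $\xi_0n$ in randomized polynomial time. This gives $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$.
\end{proof}

\subsection{Atomic and Generic Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
(1) Put $q=2\delta$, and call a partial assignment light if its probability exceeds $q$. Split a forbidden assignment into two parts with probabilities $a$ and $b$. If both parts are nonempty, then $ab\le\delta(a+b)$, so $\min\{a,b\}\le q$. If one is empty, the same conclusion follows from $p\le2\delta$. So whenever one part is light, the other has probability at most $q$. This is (H1). An atomic constraint has at most one violating completion, and if it is not light then its probability is at most $q$. This is (H2). Theorem~\ref{thm:light} applies.

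(2) Call a partial assignment light if it has at most $\lfloor k/2\rfloor$ variables. Then (H1) is the definition of $q$. In (H2), either $\omega$ is light and (H1) applies, or at most $\lfloor k/2\rfloor$ variables remain and every completion is light.

(3) A partial assignment of at most $\lfloor k/2\rfloor$ variables has at least $Q^{\lceil k/2\rceil}$ completions. By the Chernoff bound, the fraction of forbidden completions exceeds $2p_0$ with probability at most $\exp(-p_0Q^{\lceil k/2\rceil}/3)\le(Q+1)^{-2k}$. There are at most $(Q+1)^k$ partial assignments. So with probability at least $1-(Q+1)^{-k}$ we have $q\le2p_0$, and Item (2) applies.
\end{proof}

\end{document}
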